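# Hiding a Link from Katz Similarity: Matching the Optimal Attack with a Subpolynomial Increase in Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Katz similarity scores a potential link by a discounted count of all walks between its endpoints. An attacker who can delete $k$ edges would like to minimize this score. The known greedy attack achieves a constant fraction of the best possible *decrease*, but this gives no multiplicative bound on the score that remains, which is what the predictor sees.

We give a deterministic polynomial-time attack that deletes $k\cdot 2^{O(\sqrt{\log n\log\log n})}$ edges of an $n$-node network and leaves the target link a score no larger than the best attack with $k$ edges does. We assume only that the discount factor is at least $2^{-\mathrm{poly}(n)}$ and has an inverse-polynomial relative gap to the convergence threshold. The same guarantee holds for the total score of all links within a group of nodes. Under the Unique Games Conjecture, achieving it with any constant-factor increase in budget is NP-hard.

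## 1 Introduction

Similarity-based link prediction assigns a score to each pair of nodes and reports the pairs with high scores [3]. Two people who want their relationship to go unnoticed can try to lower their score by keeping some other edges out of the observed network. Zhou, Michalak, Rahwan, Waniek and Vorobeychik [1] posed this as an optimization problem: delete at most $k$ edges so as to minimize the similarity of the target links.

For Katz similarity [2], they showed that the decrease in score is monotone and submodular, so greedy deletion achieves a $1-1/e$ fraction of the optimal decrease. This leaves their minimization problem open. If the optimal attack lowers a score from $1$ to $10^{-20}$, the guarantee allows greedy to stop at $0.36$. Running greedy for longer eventually matches the optimum. However, the standard analysis then multiplies the budget by the logarithm of the ratio between the initial and optimal scores, which can be polynomial in the number of nodes $n$.

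We show that a subpolynomial factor suffices. Suppose that the Katz parameter $\beta$ and the spectral radius $\rho$ of the network satisfy $\beta\ge 2^{-\mathrm{poly}(n)}$ and $\beta\rho\le 1-1/\mathrm{poly}(n)$. Then, in polynomial time, we can delete
$$k\cdot 2^{O(\sqrt{\log n\log\log n})}=k\cdot n^{o(1)}$$
edges and do at least as well as every attack with $k$ edges. This holds for a single target link, and for all links within a group when they have equal weights (Theorem 4 and Corollary 5). The analyst can use the same algorithm to estimate, within this factor, how many deletions are needed to bring a score down to a given threshold. Under the Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$, the factor cannot be made constant (Proposition 2).

Our attack rounds a linear program that gives each node a random label. The label represents the order of magnitude of the walk weight that an optimal attack leaves between that node and the target. Labels can fall along a walk through frequent small drops or through rare large ones. The main step is a recursion that separates the two. Small drops are treated throughout the network at a finer scale, while large drops are treated only inside thin bands. Every surviving walk is then forced through many segments whose total weight can be made small by local greedy deletions.

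**Related Work.** Waniek et al. [4] study hardness and heuristics for hiding links from local metrics. Etesami [5] proves hardness and a polynomial approximation ratio for maximizing effective resistance by edge deletion. Saha et al. [6] reduce the spectral radius by greedily hitting closed walks.

For very small $\beta$, attacking Katz similarity contains *length-bounded cut*: delete the fewest edges so that two nodes are at distance more than $\ell$. Baier et al. [7] give an $O(n^{2/3})$-approximation for that problem, and Chlamtáč and Kolman [8] improve the ratios for fixed $\ell$. Lee [9] rules out constant ratios under the Unique Games Conjecture. For general $\beta$, the attacker must control the number of surviving walks as well as their lengths.

We use several standard tools: local distributions as in Sherali and Adams [10], Wolsey's covering inequalities and greedy analysis [11], round-or-cut [12], region growing [13], shifting [14], and Doob's $h$-transform. The distance in Section 4.1 is a scaled conditional value-at-risk [15].

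## 2 Problem Formulation

### 2.1 Similarity Metric

Let $G$ be the observed network, a simple undirected graph with $n$ nodes, $m\ge1$ edges, adjacency matrix $A$ and spectral radius $\rho$. Let $A_F$ be the adjacency matrix after an edge set $F$ is deleted. For distinct nodes $u,v$ and a rational parameter $\beta$,
$$\mathsf{Katz}_F(u,v)=\sum_{l\ge1}\beta^l(A_F^l)_{uv}.$$
The series converges when $\beta\rho<1$. We assume throughout that we are given an integer $N\ge\max\{n,4\}$ with
$$\beta\ge2^{-N}\qquad\text{and}\qquad \beta\rho\le1-1/N. \tag{1}$$
For example, $N=O(n)$ suffices when $\beta$ is a fixed fraction of $1/\rho$.

All algorithms below are deterministic. *Polynomial time* means polynomial in $N$ and the input length, and $\log$ has base 2.

### 2.2 Attack Model

We use the model of [1]. The attacker has a set $H$ of target links, weights $w_{uv}\ge0$ and an integer budget $k\ge1$. Define
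$$f(F)=\sum_{\{u,v\}\in H}w_{uv}\,\mathsf{Katz}_F(u,v),\qquad \mathrm{OPT}_k=\min_{|F|\le k}f(F).$$
An attack $F$ *matches the optimum with budget factor $a$* if $|F|\le ak$ and $f(F)\le\mathrm{OPT}_k$.

## 3 Attacking Katz Similarity

### 3.1 Problem Formulation for Weighted Walks

Our algorithm reweights the two directions of an edge differently, so we need a more general setting.

A *walk network* is a directed multigraph $(V,E)$ with terminals $s\ne t$, rational arc weights $M_e\in(0,1]$, and positive integer deletion costs $\kappa_e$. The weight of a walk is the product of its arc weights, and the empty walk has weight 1.

For $U\subseteq V$ and $F\subseteq E$, let $Z^U_F(u,v)$ be the total weight of the walks from $u$ to $v$ that stay in $U$ and avoid $F$. We omit the superscript when $U=V$. For $N\ge4$, the network is *$N$-bounded* if, for all $e,u,v$,
$$|V|,\ |E|,\ \kappa_e,\ Z_\emptyset(u,v)\ \le N\qquad\text{and}\qquad M_e\ge2^{-N}.$$
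In that case every $Z_F^U(u,v)$ can be computed exactly by a matrix inversion.

**Lemma 1.**

(a) *In an $N$-bounded network, $Z_F(u,v)\,Z_F(v,t)\le N\,Z_F(u,t)$.*

(b) *Fix a family of walks of finite total weight, and let $g(F)$ be the weight of those that avoid $F$. For all $F$ and $F^*$,*
$$g(F)-g(F^*)\le\sum_{e\in F^*}\bigl(g(F)-g(F+e)\bigr).$$

*Proof.* (a) Let $a$ be the weight of the walks from $u$ that avoid $F$ and end at their first visit to $v$. Splitting walks at that visit gives $Z_F(u,v)=aZ_F(v,v)\le aN$ and $Z_F(u,t)\ge aZ_F(v,t)$.

(b) The left side is at most the weight of the walks that avoid $F$ and meet $F^*$. The right side counts each of them at least once. ∎

### 3.2 Hardness Results

Known lower bounds for length-bounded cut show that extra budget is needed, even if we accept an exponential error in the score.

**Proposition 2.** *Fix an integer $C\ge1$ and let $Q=2^{n^C}$. Suppose a polynomial-time algorithm, on single-link instances satisfying (1) with $N=n^{O(1)}$, finds $F$ with $|F|\le ak$ and $f(F)\le Q\cdot\mathrm{OPT}_k$. Then undirected length-bounded cut has an $a$-approximation.*

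*Proof.* Take an instance with terminals $u,v$ and length bound $\ell<n$. Set $\beta=1/(4Qn^n)$, which satisfies (1) with $N=n^{O(1)}$. If the distance after deleting $F$ is at most $\ell$, then $\mathsf{Katz}_F(u,v)\ge\beta^\ell$. Otherwise,
$$\mathsf{Katz}_F(u,v)\le\sum_{l>\ell}(\beta n)^l\le2(\beta n)^{\ell+1}<\beta^\ell/Q.$$
Hence, when $k$ is the optimal cut size, the algorithm returns a feasible cut. Try every $k$ and keep the smallest feasible output. ∎

Undirected length-bounded cut is NP-hard to approximate within $1.1377$ [7]. Under the Unique Games Conjecture, it is NP-hard to approximate within any constant [9, Theorem 1.4]. The same lower bounds therefore apply to the budget factor.

### 3.3 Attacks with a Larger Budget

The following theorem is our main technical result. We prove it in Section 4.

**Theorem 3.** *There is a function $\alpha=\alpha(N)=2^{O(\sqrt{\log N\log\log N})}$ with the following property. Given an $N$-bounded walk network and an integer $k\ge1$, one can find in polynomial time an arc set $F$ with*
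$$\kappa(F)\le\alpha k\qquad\text{and}\qquad Z_F(s,t)\le2^{\alpha}\min_{\kappa(F^*)\le k}Z_{F^*}(s,t).$$

The error $2^\alpha$ is small enough for greedy deletion to remove. A *biclique* of $H$ is a pair of disjoint node sets $(X,Y)$ such that $\{u,v\}\in H$ for all $u\in X$ and $v\in Y$.

**Theorem 4.** *Assume (1). Suppose all target weights equal 1, and we are given $r$ bicliques that cover $H$. In polynomial time one can match the optimum with budget factor $r\cdot2^{O(\sqrt{\log N\log\log N})}$.*

*Proof.* For the $i$th biclique $(X_i,Y_i)$, let
$$f_i(F)=\sum_{u\in X_i,\,v\in Y_i}\mathsf{Katz}_F(u,v).$$
Then $f\le\sum_if_i\le rf$.

For each $i$, build a walk network as follows. Replace every edge by two opposite arcs of weight $\beta$ and cost 1. Add new terminals $s,t$, with arcs from $s$ to $X_i$ and from $Y_i$ to $t$, each of weight 1 and cost $n$. The entries of $(I-\beta A)^{-1}$ are at most its operator norm, which is at most $N$. So the network is $N^3$-bounded.

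Let $F^*$ be an optimal attack. Deleting both arcs of each edge of $F^*$ costs at most $2k$ and leaves $s$–$t$ walks of total weight $f_i(F^*)$.

Apply Theorem 3 with budget $2k$, and write $\alpha=\alpha(N^3)$. For each ordinary arc returned, delete its edge. For each returned arc between a terminal and a node, delete all edges at that node. The latter is valid because every walk from $X_i$ to $Y_i$ uses an edge at each of its ends. We obtain a set $F_i$ of at most $2\alpha k$ edges with $f_i(F_i)\le2^\alpha f_i(F^*)$.

By monotonicity, $F=\bigcup_iF_i$ satisfies $f(F)\le r2^\alpha\,\mathrm{OPT}_k$. If $\mathrm{OPT}_k=0$, we are done. Otherwise, repeatedly delete the edge that lowers $f$ the most.

While $f(F)>\mathrm{OPT}_k$, Lemma 1(b) shows that each step multiplies $f(F)-\mathrm{OPT}_k$ by at most $1-1/k$. After $\lceil k\ln(r2^\alpha m)\rceil$ steps, we have $f(F)\le(1+1/m)\mathrm{OPT}_k$. Every remaining walk uses an edge, so one further step removes at least a $1/m$ fraction of the remaining weight. This gives $f(F)\le\mathrm{OPT}_k$. The total number of deletions is $O(r(\alpha+\log N)k)$. ∎

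### 3.4 Attacking a Single Link or a Group of Nodes

Theorem 4 covers both special cases singled out in [1].

**Corollary 5.** *Assume (1). Let $H$ be a single link, or the set of all pairs within a group of nodes, with equal weights. In polynomial time one can:*

(a) *match the optimum with budget factor $2^{O(\sqrt{\log N\log\log N})}$;*

(b) *approximate, within the same factor, the least number of deletions that brings $f$ down to a given threshold $\zeta\ge0$.*

*Proof.* A single link is one biclique. For a group, number its members in binary and split them by each bit. This gives a cover by at most $\lceil\log n\rceil$ bicliques, which proves (a).

For (b), return the empty set if $f(\emptyset)\le\zeta$. Otherwise run (a) for $k=1,2,\ldots$ until the output reaches the threshold. This happens no later than the optimal $k$. ∎

For arbitrary $H$ and weights, we can attack each link separately and take the union. This matches the optimum with an additional budget factor of $|H|$.

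## 4 Attacking Weighted Walks

We now prove Theorem 3. Call a network *flat* if every arc weight is at least $1/2$. We first show how to obtain a subpolynomial fraction of the optimal *exponent* in a flat network.

**Proposition 6.** *There is a function $\gamma=\gamma(N)=2^{O(\sqrt{\log N\log\log N})}$ with the following property. Given a flat $N$-bounded network and integers $k\ge1$ and $\Delta\in[\gamma,N]$, one can in polynomial time either*

- *find $F$ with $\kappa(F)\le\gamma k$ and $Z_F(s,t)\le N2^{-\Delta/\gamma}$, or*
- *correctly report that no $F^*$ of cost at most $k$ has $Z_{F^*}(s,t)\le2^{-\Delta}$.*

Sections 4.1–4.4 prove this proposition. We may assume $k\le N^2$, since otherwise we can delete every arc. Fix the parameters
$$L=\lceil\log N\rceil,\quad h=\bigl\lceil\sqrt{L/\log L}\,\bigr\rceil,\quad p=\lceil N^{1/h}\rceil,\quad b=130Lp,$$
$$\tau=12Lb^2,\quad \lambda=17L,\quad \sigma_0=2\lambda\tau,\quad \varepsilon=2N\cdot2^{-\lambda}.$$
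Note that $L,p\ge2$ and $h\le L$. Both $b$ and $L^h$ are $2^{O(\sqrt{\log N\log\log N})}$.

### 4.1 A Linear Relaxation

The relaxation has a variable $x_e\in[0,1]$ for each arc. For each set of at most three nodes, it also has a probability distribution on their *labels* $\phi(v)\in\{0,\ldots,\Delta\}$. These distributions must agree on common subsets. Every probability below involves at most three nodes, so it is a linear function of the variables.

Write $d(u,v)=\max\{\phi(u)-\phi(v),0\}$ for the drop from $u$ to $v$. We require that $\phi(s)=\Delta$ and $\phi(t)=0$ with probability one, that $\sum_e\kappa_ex_e\le k$, and that
$$\Pr[d(u,v)>1]\le x_e\qquad\text{for every arc }e=(u,v). \tag{2}$$
Finally, for all $U\subseteq V$, $F\subseteq E$ and $u,v\in U$ with $Z_F^U(u,v)>\varepsilon$, we require
$$\Pr[d(u,v)>\lambda]\cdot Z_F^U(u,v)\le2\sum_e x_e\bigl(Z_F^U(u,v)-Z^U_{F+e}(u,v)\bigr). \tag{3}$$
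There are polynomially many variables, and polynomially many constraints apart from (3).

**Lemma 7.** *If some $F^*$ of cost at most $k$ has $Z_{F^*}(s,t)\le2^{-\Delta}$, then the relaxation is feasible.*

*Proof.* Let $x$ be the indicator of $F^*$. Put $\ell(v)=-\log Z_{F^*}(v,t)$, which may be $+\infty$, and use the deterministic labels
$$\phi(v)=\min\{\Delta,\max\{0,\lfloor\ell(v)\rfloor\}\}.$$
Then $\phi(s)=\Delta$ and $\phi(t)=0$. An arc $(u,v)\notin F^*$ has weight at least $1/2$, so $\ell(u)\le\ell(v)+1$. This proves (2).

For (3), suppose $d(u,v)>\lambda$. Then $\ell(u)\ge\phi(u)$ and $\ell(v)<\phi(v)+1$, so $\ell(u)-\ell(v)>\lambda$. Lemma 1(a) gives
$$Z^U_{F^*}(u,v)\le N2^{-\lambda}=\varepsilon/2<Z^U_F(u,v)/2.$$
Now apply Lemma 1(b) to the walks from $u$ to $v$ inside $U$. ∎

Fix a point that satisfies all constraints except possibly (3). For $\sigma,w>0$, define
$$D_{\sigma,w}(u,v)=\int_0^\sigma\min\{w,\Pr[d(u,v)>y]\}\,dy.$$
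This is the expected drop, capped at $\sigma$ and counted only on the worst outcomes of total probability $w$.

**Lemma 8.** *For all nodes $c,u,v$:*

(a) *if $\mathcal E$ is an event of probability at most $w$ in the distribution for $\{c,u,v\}$, then $\mathbb E[\mathbf 1_{\mathcal E}\min\{d(u,v),\sigma\}]\le D_{\sigma,w}(u,v)$;*

(b) *$D_{\sigma,w}(c,v)\le D_{\sigma,w}(c,u)+D_{\sigma,w}(u,v)$;*

(c) *$D_{\sigma,w}(u,v)\le wz+\sigma\Pr[d(u,v)>z]$ for every $z\ge0$.*

*Proof.* Work in the distribution for $\{c,u,v\}$. Let $\xi$ be a $[0,1]$-valued random variable with $\mathbb E\xi\le w$. Then
$$\mathbb E[\xi\min\{d(u,v),\sigma\}]=\int_0^\sigma\mathbb E[\xi\mathbf 1_{d(u,v)>y}]\,dy\le D_{\sigma,w}(u,v),$$
which proves (a). Equality holds when $\xi$ places mass $\min\{w,1\}$ on the outcomes with the largest drops. Choose such a $\xi$ for the pair $(c,v)$. Then (b) follows from the pointwise inequality
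$$\min\{d(c,v),\sigma\}\le\min\{d(c,u),\sigma\}+\min\{d(u,v),\sigma\}.$$
For (c), split the integral at $z$. ∎

### 4.2 The Recursive Decomposition

Put $\bar x_e=x_e+N^{-2}$, and give each node the *volume*
$$\nu(v)=\frac1N+\sum_{e\text{ leaving }v}\kappa_e\bar x_e.$$
The total volume satisfies $\nu(V)\le k+2\le3k\le3N^2$.

**Definition 9.** A *task* $(U,\pi,\sigma,q)$ consists of a nonempty node set $U$, a potential $\pi:U\to\mathbb R$, a scale $\sigma\ge\sigma_0$ and a precision $q>0$, such that
$$\pi(v)-\pi(u)\le D_{\sigma,\tau q}(u,v)\qquad\text{for all }u,v\in U. \tag{4}$$
Its *unit* is $\eta=q\sigma$, and its *load* is $\nu(U)/q$. The *progress* of a walk from $u$ to $v$ inside $U$ is $\pi(v)-\pi(u)$.

By (2), Lemma 8(c) and $\tau\le\sigma/2$, every arc $e=(u,v)$ satisfies
$$D_{\sigma,\tau q}(u,v)\le\tau q+\sigma x_e\le\sigma(q/2+\bar x_e). \tag{5}$$
Call $e$ *$q$-heavy* if $\bar x_e>q/2$. For any other arc, the bound in (5) is at most $\eta$.

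The root task has
$$U=V,\qquad \pi(v)=\Delta-\mathbb E\phi(v),\qquad \sigma=\Delta,\qquad q=1/(64L).$$
It satisfies (4) because $\tau q\ge1$. Our choice of $\gamma$ will ensure $\Delta\ge\sigma_0$.

We process a task $(U,\pi,\sigma,q)$ in four steps. Write $D=D_{\sigma,\tau q}$.

**Step 1: Delete heavy arcs.** Delete all $q$-heavy arcs inside $U$. If $q<2/N^2$, this deletes every arc inside $U$, and we stop. Otherwise, if $\sigma<b\sigma_0$, we call the task a *test* and stop. In all other cases we continue.

**Step 2: Form clusters.** Divide the real line into intervals $[a,a+16L\eta)$, called *slabs*. For each slab, initialize $R$ to the set of nodes of $U$ whose potential lies in it. While $R$ contains a node $c$ with $\pi(c)<a+\eta$, do the following:

1. Let $B_i=\{v\in R:D(c,v)\le3i\eta\}$ for $i\ge0$.
2. Take the least $i$ with $\nu(B_{i+1})\le2\nu(B_i)$.
3. Create the *cluster* $K=B_{i+1}$, with *center* $c$ and *core* $B_i$.
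4. Remove the core from $R$.

Since $c\in B_0$, the chosen index satisfies $2^i/N\le\nu(B_i)\le3N^2$. Hence $i+1\le4L$. The cores are disjoint, so
$$D(c,v)\le12L\eta\ \text{ for all }v\in K,\qquad\quad \sum_K\nu(K)\le2\nu(U). \tag{6}$$

**Step 3: Separate small and large drops.** Fix a cluster $K$ with center $c$. Put $\theta=\sigma/b$, $q'=q/b$ and $\eta'=\eta/b$. For $v\in K$, (6) gives
$$\min\{\tau q,\Pr[d(c,v)>\theta]\}\le 12L\eta/\theta=\tau q'.$$
As $\tau q'<\tau q$, it follows that
$$\Pr[d(c,v)>\theta]\le\tau q'. \tag{7}$$
Consequently $D(c,v)=\pi_{\rm sm}(v)+\pi_{\rm lg}(v)$ on $K$, where
$$\pi_{\rm sm}(v)=D_{\theta,\tau q}(c,v),\qquad \pi_{\rm lg}(v)=\int_\theta^\sigma\Pr[d(c,v)>y]\,dy.$$
Create the *small child* $(K,\pi_{\rm sm},\theta,q)$. It is a task by Lemma 8(b) and because $\theta\ge\sigma_0$.

For the other potential, we have $\pi_{\rm lg}(v)=\mathbb E\,\psi(d(c,v))$, where $\psi(y)=\max\{\min\{y,\sigma\}-\theta,0\}$. Pointwise,
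$$\psi(d(c,v))-\psi(d(c,u))\le\mathbf 1_{d(c,v)>\theta}\min\{d(u,v),\sigma\}.$$
By (7) and Lemma 8(a),
$$\pi_{\rm lg}(v)-\pi_{\rm lg}(u)\le D_{\sigma,\tau q'}(u,v)\qquad\text{for all }u,v\in K. \tag{8}$$
So $\pi_{\rm lg}$ satisfies (4) at the finer precision $q'$. Using that precision on all of $K$ would multiply the load by $b$. We therefore use it on only a part of $K$.

**Step 4: Select bands.** Divide the real line into half-open *bands* of length $65L\eta'$, and color them cyclically with $p$ colors. For each color $j$, define two sets:

- $K_j$ consists of the nodes $v\in K$ for which $\pi_{\rm lg}(v)$ lies in a band of color $j$.
- $E_j$ consists of the $q'$-heavy arcs $(u,v)$ inside $K$ for which $\pi_{\rm lg}(u)\le\pi_{\rm lg}(v)$ and the interval $[\pi_{\rm lg}(u),\pi_{\rm lg}(v)]$ meets a band of color $j$.

By (8), and (5) with $q'$ in place of $q$, the interval of a $q'$-heavy arc $e$ has length at most $2\sigma\bar x_e$. It therefore meets at most $2+2\bar x_e/(65Lq')\le5\bar x_e/q'$ bands. Thus
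$$\sum_j\bigl(\nu(K_j)/q'+\kappa(E_j)\bigr)\le6\nu(K)/q',$$
and some color $j$ satisfies
$$\nu(K_j)/q'+\kappa(E_j)\le780L\,\nu(K)/q. \tag{9}$$
Choose this color and delete $E_j$. If $K_j$ is nonempty, create the *large child* $(K_j,\pi_{\rm lg},\sigma,q')$, which is a task by (8).

Steps 3 and 4 are applied to every cluster, and all children are processed recursively. Let $F_0$ be the set of all arcs deleted.

### 4.3 Bound Analysis

**Lemma 10.** *The recursion has depth less than $3h$ and at most $N^{12}$ tasks. The sum of all loads and the cost $\kappa(F_0)$ are both at most $L^{O(h)}k$.*

*Proof.* A task reached through $i$ small children and $j$ large children has $\sigma\le N/b^i$ and $q\le b^{-j}$. If it has children, then $\sigma\ge b$ and $q\ge2/N^2$. Since $b^h\ge N$, this forces $i\le h-1$ and $j\le2h-1$. The depth bound follows.

By (6), the children of a task have at most four times its volume in total. Each task has volume at least $1/N$. So the number of tasks is at most
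$$3N^3\sum_{j<3h}4^j\le N^3\,2^{6L}\le64N^9\le N^{12}.$$

Step 1 costs at most twice the task's load. By (6) and (9), the loads of its children and the deletions in Step 4 together come to at most $1600L$ times its load. The root has load at most $192Lk$. Summing over the levels proves the last claim. ∎

Each potential is computed directly from the pair distributions of the relaxation. The whole construction therefore takes polynomial time.

Call a walk a *hop* if it lies inside the node set of some test and makes progress at least that test's unit. The key property of the decomposition is that every surviving walk contains many hops.

**Lemma 11.** *Let $T_i=3b\sigma_0(32L)^i$. Every $s$–$t$ walk that avoids $F_0$ contains at least $\Delta/T_{3h}$ non-overlapping hops.*

*Proof.* We use an elementary observation twice. Suppose a walk makes progress $P$ with respect to a function $\pi$, and the line is divided into half-open intervals of length $W$. For at least $P/W-2$ consecutive intervals $[a,a+W)$, the walk starts below $a$ and ends at or above $a+W$. For each of these, it has a subwalk $u_0,u_1,\ldots,u_{l+1}$ with $\pi(u_0)<a$, $\pi(u_{l+1})\ge a+W$, and all other nodes in the interval.

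Suppose the first and last arcs of this subwalk each increase $\pi$ by at most $\delta<W$. Then $l\ge1$ and
$$\pi(u_1)<a+\delta,\qquad \pi(u_l)\ge a+W-\delta. \tag{10}$$
We call $u_1,\ldots,u_l$ a *crossing* of the interval.

We prove the following claim by induction on $i$.

> If a task $(U,\pi,\sigma,q)$ has height at most $i$ in the recursion tree, then every walk inside $U$ that avoids $F_0$ and makes progress $P\ge64L\eta$ contains at least $P/(qT_i)$ non-overlapping hops.

The lemma follows by applying the claim to the root, where $P=\Delta=64L\eta$ and $q\le1$.

By Step 1, (4) and (5), each arc of the walk has $D$-length at most $\eta$ and makes progress at most $\eta$.

*Tasks that stop in Step 1.* If $q<2/N^2$, no such walk exists. For a test, cut the walk whenever the progress since the last cut reaches $\eta$. Each completed piece is a hop with progress less than $2\eta$, and the remainder has progress less than $\eta$. Since $\sigma<b\sigma_0$, the number of hops is at least
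$$(P-\eta)/(2\eta)\ge P/(3q\sigma)\ge P/(qT_0).$$

*All other tasks.* The walk has crossings of at least $P/(16L\eta)-2\ge P/(32L\eta)$ distinct slabs, and these crossings do not overlap. It suffices to find $\sigma/T_{i-1}$ non-overlapping hops in each crossing, because
$$\frac{P}{32L\eta}\cdot\frac{\sigma}{T_{i-1}}=\frac{P}{qT_i}.$$

Fix a crossing of the slab $[a,a+16L\eta)$. By (10), its first node has potential below $a+\eta$, so it belongs to a core. By (4) and (6), every node in a cluster of this slab has potential below $a+(12L+1)\eta$. By (10), the last node of the crossing is therefore in no cluster.

Consider the earliest-created core that meets the crossing. Let $c$ be its center, $K$ its cluster, and $3j\eta$ the core's radius. When this core was created, the entire crossing was still in $R$.

Start at a node $u$ of the crossing that lies in this core. Follow the crossing to the last node $v$ before it first leaves $K$. The next node $v'$ was in $R$ but is not in $K$, so $D(c,v')>3(j+1)\eta$. By Lemma 8(b), $D(c,v)\ge D(c,v')-\eta$. Hence
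$$D(c,v)-D(c,u)>2\eta.$$
The subwalk from $u$ to $v$ lies inside $K$, where $D(c,\cdot)=\pi_{\rm sm}+\pi_{\rm lg}$. So it makes progress more than $\eta$ for one of these two potentials.

*Case 1: the progress is for $\pi_{\rm sm}$.* The small child has unit $\eta/b$, and $\eta\ge64L\eta/b$. By induction, the subwalk contains at least $\eta/(qT_{i-1})=\sigma/T_{i-1}$ hops.

*Case 2: the progress is for $\pi_{\rm lg}$.* The subwalk passes from below to above at least
$$\eta/(65L\eta')-2=2p-2\ge p$$
consecutive bands. One of them has the selected color. Apply the observation to that band. The intervals of the first and last arcs both meet the band, and neither arc was deleted in Step 4. So neither is $q'$-heavy, and by (5) and (8) each increases $\pi_{\rm lg}$ by at most $\eta'$.

By (10), we obtain a crossing that lies inside the large child and makes progress more than $65L\eta'-2\eta'\ge64L\eta'$. By induction, it contains at least $64L\eta'/(q'T_{i-1})\ge\sigma/T_{i-1}$ hops. ∎

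### 4.4 Reducing the Weight of Hops

We do not need to destroy every hop. It is enough to make their total weight small. For a test $(U,\pi,\sigma,q)$, call $(u,v)\in U^2$ a *test pair* if $\pi(v)-\pi(u)\ge\eta$.

**Lemma 12.** *For each test, one can in polynomial time either find a violated inequality (3), or find a set $F$ of cost $O(L\,\nu(U)/q)$ such that $Z_F^U(u,v)\le\varepsilon$ for every test pair.*

*Proof.* By (4) and Lemma 8(c), a test pair satisfies
$$q\sigma\le\tau q\lambda+\sigma\Pr[d(u,v)>\lambda].$$
Since $\sigma\ge2\lambda\tau$, this gives $\Pr[d(u,v)>\lambda]\ge q/2$.

Start with $F=\emptyset$. Call a test pair *open* if $Z_F^U(u,v)>\varepsilon$. Let $\Phi$ be the sum of $Z_F^U(u,v)$ over the open pairs, and let $\delta_e$ be the total decrease in these terms if $e$ is added to $F$.

While there are open pairs, check (3) for each of them. If it fails for one, return that inequality. Otherwise, summing gives $\sum_ex_e\delta_e\ge q\Phi/4$. Only arcs inside $U$ contribute, and over those arcs $\sum\kappa_ex_e\le\nu(U)$. Hence some arc satisfies
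$$\delta_e/\kappa_e\ge\Phi/\Lambda,\qquad\text{where }\Lambda=4\nu(U)/q.$$
Add this arc to $F$. Doing so multiplies $\Phi$ by at most $\exp(-\kappa_e/\Lambda)$. Also $\kappa_e\le\Lambda$, because $\delta_e\le\Phi$.

Initially $\Phi\le N^3$, and before the last step $\Phi>\varepsilon$. So the total cost is at most $\Lambda(1+\ln(N^3/\varepsilon))=O(L\Lambda)$. There are at most $N$ steps. ∎

*Proof of Proposition 6.* Construct the decomposition and apply Lemma 12 to every test. Suppose first that no violated inequality is found. Let $F$ be the union of $F_0$ and all the sets returned. By Lemma 10, $\kappa(F)\le L^{O(h)}k$.

Put $J=\lceil\Delta/T_{3h}\rceil$. By Lemma 11, every $s$–$t$ walk avoiding $F$ can be written as $W_0P_1W_1\cdots P_JW_J$, where each $P_i$ is a hop. For each $P_i$ there are at most $N^{14}$ choices of a test and a test pair. Once these choices are fixed, the candidates for each $P_i$ have total weight at most $\varepsilon$, and those for each $W_i$ have total weight at most $N$. Therefore
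$$Z_F(s,t)\le N\,(N^{15}\varepsilon)^J=N\,(2N^{16}2^{-17L})^J\le N2^{-J}.$$
Choose $\gamma$ to be at least $T_{3h}$ and at least the cost factor $L^{O(h)}$ above. We can take
$$\gamma=b^3L^{O(h)}=2^{O(\sqrt{\log N\log\log N})},$$
and $\gamma\ge\sigma_0$ as required for the root task. The set $F$ then satisfies the first alternative.

It remains to find a point at which this rounding succeeds. Consider a bounded rational polyhedron whose dimension and inequality encoding lengths are polynomially bounded. Given a separation oracle, the ellipsoid method finds a point in it or proves it empty, using polynomial time and polynomially many oracle calls [16]. Our relaxation is such a polyhedron.

At each query point, first check the constraints other than (3). If they hold, run the rounding. If the rounding succeeds, stop and output $F$. In every other case we have a violated inequality, which we return to the ellipsoid method. If the rounding never succeeds, the relaxation is empty, and Lemma 7 gives the second alternative. ∎

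### 4.5 Repeating the Attack

Proposition 6 achieves a $1/\gamma$ fraction of the optimal exponent. Reweighting lets us apply it again to the remaining gap.

*Proof of Theorem 3.* If a minimum-cost $s$–$t$ cut costs at most $k$, return it. Otherwise a simple path survives every attack of cost at most $k$, so the optimal value $Z^*$ lies in $[2^{-N^2},N]$.

Put $N'=3N^3$, $\gamma=\gamma(N')$ and $g_0=4\gamma\log N'$. For each power of two $\zeta\in[2^{-N^2},2N]$, start with $F=\emptyset$ and repeat the following round while
$$g:=\log\bigl(Z_F(s,t)/\zeta\bigr)>g_0.$$

*Reweighting.* Let $z(v)=Z_F(v,t)$. Remove $F$ and all nodes with $z(v)=0$. Give each remaining arc $e=(u,v)$ the weight
$$M'_e=M_e\,z(v)/z(u).$$
We have $M'_e\le1$ because $z(u)\ge M_ez(v)$. We also have $M'_e\ge2^{-2N^2}$, because $z(v)\ge2^{-N(N-1)}$ and $z(u)\le N$. The new factors telescope along each walk. So the total weight from $u$ to $v$ becomes $Z_F(u,v)z(v)/z(u)$, which is at most $N$ by Lemma 1(a).

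*Flattening.* Replace each arc $e$ by a path of at most $2N^2+1$ arcs, each of cost $\kappa_e$, whose weights lie in $[1/2,1]$ and have product $M'_e$. Between any two nodes, old or new, the total walk weight is at most $N+1$. The resulting network is flat and $N'$-bounded.

Write $Z'$ for its walk weights. For a set $X$ of its arcs, let $\hat X$ be the set of original arcs they come from. Then $\kappa(\hat X)\le\kappa(X)$ and
$$Z'_X(s,t)=\frac{z(t)}{z(s)}\,Z_{F\cup\hat X}(s,t),\qquad 1\le z(t)\le N. \tag{11}$$

*Deleting.* Apply Proposition 6 with budget $k$ and $\Delta=\lfloor g-\log N\rfloor$. This is allowed, since
$$\gamma\le g-\log N'\le\Delta\le N^2.$$
If the proposition gives its second alternative, abandon this value of $\zeta$. Otherwise it returns a set $X$, and we add $\hat X$ to $F$.

A value $\zeta\ge Z^*$ is never abandoned. Indeed, delete one piece of each remaining arc of an optimal attack. This costs at most $k$, and by (11) it leaves weight at most
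$$N\zeta/z(s)=N2^{-g}\le2^{-\Delta}.$$

In a completed round, (11) and Proposition 6 show that the new value of $g$ is at most
$$g+\log N'-\Delta/\gamma\ \le\ g-g/\gamma+2\log N'\ \le\ \Bigl(1-\frac1{2\gamma}\Bigr)g.$$
Initially $g\le2N^2$. So there are $O(\gamma\log N)$ rounds, each of cost at most $\gamma k$.

Return the set found for the smallest $\zeta$ that was not abandoned. This $\zeta$ is less than $2Z^*$. Hence
$$\kappa(F)=O(\gamma^2k\log N)\qquad\text{and}\qquad Z_F(s,t)\le2^{g_0+1}Z^*.$$
The theorem follows with $\alpha=O(\gamma^2\log N)$. ∎

## 5 Conclusion

Under assumption (1) with $N$ polynomial in $n$, the optimal attack on the Katz score of a link, or of an equally weighted group, can be matched in polynomial time with $n^{o(1)}$ times as many deletions. In these cases, computational hardness can raise the number of deletions an attacker needs by at most a subpolynomial factor. The result is asymptotic: the algorithm uses the ellipsoid method and has large constants, and we have not evaluated it experimentally.

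Two questions remain open here. The first is whether a polylogarithmic budget factor suffices for Katz similarity. The second is how the best factor depends on an arbitrary target set, for which our bounds grow with the number of links or covering bicliques.
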